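# Global versus Per-Parameter Learning-Rate Gates: A Polynomial Separation for Linear Momentum at Small and Large Gate Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam and Velocity-Regularized Adam (VRAdam) filter past gradients linearly and multiply the result by a time-varying learning rate, or *gate*. VRAdam is motivated by the view that one global gate is safer than one gate per parameter. We prove a quantitative form of this view. The setting is deterministic minimization of smooth strongly convex functions with condition number $\kappa$, using any time-invariant summable momentum filter. Rates must be dimension-free and hold for every gate sequence with values in $[1,\rho]$.

With per-parameter gates, the optimal time constant is $\kappa^{\mathsf e+o(1)}$, where $\mathsf e=\pi/(\pi+\arccos\frac{\rho-1}{\rho+1})$. This exponent exceeds $2/3$ for every $\rho>1$ and is $1-\Theta(\rho^{-1/2})$ for large $\rho$. With a global gate, a fractional power of the exponential moving average attains exponent $\frac12+O(\rho-1)$ as $\rho\to1$, and $1-\Omega(1/\log^2\rho)$ as $\rho\to\infty$. Global gating is therefore polynomially faster in the worst case whenever $\rho$ is sufficiently close to one or sufficiently large. Intermediate ranges remain open.

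## 1 Introduction

Many optimizers have two stages. A momentum buffer forms a linear combination of past gradients, and a gate rescales it before the step is taken. Adam rescales each parameter separately (Kingma & Ba, 2015). Learning-rate schedules and norm clipping of the update use one scalar. In both cases the buffer is updated without regard to the gate.

Vaidhyanathan et al. (2026) derive the global gate $\eta_t=\alpha_0/(1+\min(\beta_3|v_t|^2,\alpha_1))$ from a quartic kinetic energy. They argue that momentum tolerates arbitrary scalar switching, whereas per-parameter switching introduces further instabilities. Their argument concerns one filter on quadratics and includes no lower bound. It leaves the underlying question open: if the momentum is designed as well as possible in each case, does a global gate allow faster optimization?

We show that it does. A scalar gate changes only the speed at which the commanded direction is followed. Every displacement is then a positive multiple of an average of commanded directions, and convexity restricts how the gradient can evolve along such a path. Per-parameter gates remove this restriction.

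In the setting of the abstract, the contributions are:

- A convergence theorem for global gates of small range, with an exponent tending to Nesterov's $1/2$ (Theorem 4.1).
- A convergence theorem for global gates of large range $\rho$, with exponent $1-\Omega(1/\log^2\rho)$ (Theorem 4.3).
- A sharp lower bound on the exponent of all summable time-invariant filters under diagonal gates (Theorem 4.4).
- A polynomial separation of the two kinds of gate at small and large ranges (Corollary 4.5).

## 2 Background

**Frozen and switched stability.** Exponential moving average (EMA) momentum with coefficient $\beta$ and constant learning rate $\eta$ is stable on $x^2/2$ when $\eta<2(1+\beta)/(1-\beta)$. For $\beta=0.9$ this is the edge-of-stability value $38$ (Cohen et al., 2022).

Section 4.3 of Vaidhyanathan et al. (2026) invokes this bound for arbitrary scalar switching, but the bound alone is insufficient. The buffer obeys $v_{t+1}=(1.9-0.1\eta_t)v_t-0.9v_{t-1}$. If $\eta_t$ alternates between $17$ and $21$, the two-step matrix has trace $-1.84$ and determinant $0.81$, so it has an eigenvalue below $-1$.

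**Choice of momentum.** Even without a gate, EMA momentum does not accelerate on general smooth strongly convex functions (Goujaud et al., 2023). We therefore optimize over the filter. Our class contains the constant-parameter heavy-ball and Nesterov methods, and mixtures of EMAs.

## 3 Method

**Gated momentum.** Write $|\cdot|$ for the Euclidean norm and set $\mu=1/\kappa$. Let $\mathcal F_\kappa$ consist of the $1$-smooth, $\mu$-strongly convex functions in any finite dimension, normalized by $\min f=f(0)=0$. A *filter* is a real sequence $(h_k)_{k\ge0}$ with $h_0\ne0$ and $\sum|h_k|<\infty$. The iteration is

$$
g_t=\nabla f(x_t),\qquad v_t=\sum_{k=0}^t h_kg_{t-k},\qquad x_{t+1}=x_t-D_{t+1}v_t. \tag{1}
$$

A *global* gate has $D_t=\eta_tI$, and a *per-parameter* gate has diagonal $D_t$. The entries are arbitrary numbers in $[1,\rho]$ and may depend on the trajectory. The velocity gate above has $\rho=1+\alpha_1$. By rescaling $h$, we may use any positive interval of ratio $\rho$, in particular $[1-\delta,1+\delta]$ with $\delta=(\rho-1)/(\rho+1)$.

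A filter has *time constant* $\tau\ge1$ if there is a constant $C_h$ such that

$$|x_t|\le C_he^{-t/\tau}|x_0|$$

for every dimension, $f\in\mathcal F_\kappa$, starting point and admissible gate sequence. Let $\tau_{\rm glob}(\kappa,\rho)$ and $\tau_{\rm par}(\kappa,\rho)$ be the infima over filters, and define

$$\mathsf e_\bullet(\rho)=\limsup_{\kappa\to\infty}\frac{\log\tau_\bullet(\kappa,\rho)}{\log\kappa}.$$

The lower bound allows any $C_h$. In our upper bounds, $C_h$ is polynomial in $\kappa$.

**Sequences.** Set $x_t=g_t=v_t=0$ for $t<0$, and write $f_t=f(x_t)$. We identify a sequence with $\sum a_tz^t$. Thus $z$ is the delay, and a single vector such as $x_0$ denotes a sequence supported at time zero. For a weight $w\ge1$, put

$$\|a\|_r^r=\sum_tw^t|a_t|^r,\qquad [a,a']=\sum_tw^t\langle a_t,a'_t\rangle .$$

The symbol $\int$ denotes the mean over $z=\sqrt w\,e^{i\omega}$, $|\omega|\le\pi$, so $\|a\|_2^2=\int|a|^2$. Auxiliary notation is local to each proof.

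**Fractional momentum.** Our filters are multiples of $u^{-b}$, where $u=1-(1-\varepsilon)z$ and $0<b<1$. The endpoints $b=0$ and $b=1$ give gradient descent and EMA momentum. We have

$$
u^b=1-\sum_{k\ge1}\nu_kz^k,\qquad 0\le\nu_k=(1-\varepsilon)^k\frac bk\prod_{j=1}^{k-1}\Big(1-\frac bj\Big)\le b(1-\varepsilon)^kk^{-1-b}. \tag{2}
$$

If $0<\varepsilon\le\frac12$ and $1\le w\le1+\varepsilon/2$, then on the circle

$$
|\arg u|<\pi/2,\qquad |u|\ge\max(\varepsilon/2,|\omega|/\pi),\qquad |1-z|\ge2|\omega|/\pi. \tag{3}
$$

The following baseline estimate uses no structure of the gate. It is proved in Appendix A.

**Lemma 3.1.** Let $0<b<\frac12$, $\delta\ge0$ and $\sigma=\cos\pi b-\delta>0$. Let $h=\alpha u^{-b}$, with $0<\alpha\le b\sigma/20$ and $0<\varepsilon^{1+b}\le\alpha\sigma\mu/20$. If $f\in\mathcal F_\kappa$ and $x_{t+1}=x_t-v_t-e_t$ with $|e_t|\le\delta|v_t|$, then

$$\sum_t(1+\varepsilon/2)^t|x_t|^2\le\varepsilon^{-2}|x_0|^2.$$

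The sum remains finite if the bound on $e_t$ fails at finitely many times.

## 4 Analysis

For a global gate, extend $\eta_t$ to $t\le0$ by an admissible constant. Define $y$ by $x_{t-1}-x_t=\eta_ty_t$, so that $y=zv-x_0/\eta_0$. For integers $s<t$, let $\mathbb E_{st}$ denote the average over $s<r\le t$ with weights proportional to $\eta_r$. Then

$$
\langle g_s-g_t,\mathbb E_{st}y_r\rangle\ge\mu(\eta_{s+1}+\dots+\eta_t)\,|\mathbb E_{st}y_r|^2, \tag{4}
$$

$$
\mathbb E_{st}\langle g_s-g_r,y_r\rangle\ge0. \tag{5}
$$

Inequality (4) is strong monotonicity. Inequality (5) follows from convexity in the form

$$\sum_{s<r\le t}\eta_r\langle g_r,y_r\rangle\le f_s-f_t\le\langle g_s,x_s-x_t\rangle.$$

Throughout this section, $c$ and $C$ denote positive absolute constants.

### 4.1 Global gates of small range

**Theorem 4.1.** There are absolute constants $c,C$ with the following property. Let $b\in[\frac12,1)$, $\sigma=1-b$, $\alpha=\sigma^2/250$, $\varepsilon=(\alpha\mu)^{1/(1+b)}$ and $h=\alpha u^{-b}$. For every $f\in\mathcal F_\kappa$ and every global gate in $[1-\delta,1+\delta]$ with $\delta\le c\sigma$,

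$$\sum_t(1+c\sigma\varepsilon)^t|x_t|^2\le\frac{C|x_0|^2}{\alpha\sigma\varepsilon\mu}.$$

In particular, $\mathsf e_{\rm glob}(\rho)\le\frac12+O(\rho-1)$ as $\rho\downarrow1$.

The gate perturbs the energy balance by at most $\delta\sum|\langle g_t,y_t\rangle|$. The next lemma controls this quantity by a norm that the filter dissipates.

**Lemma 4.2.** Suppose that $\eta_t\in[\frac12,\frac32]$, $b\in[\frac12,1]$, $0<\varepsilon\le\frac12$ and $1\le w\le1+\varepsilon/2$. Let $\tilde g,\tilde y$ have finite norm $\|\cdot\|_2$ and agree with $g,y$ up to time $T$. Then, for every $\alpha>0$,

$$\sum_{t\le T}w^t\langle g_t,y_t\rangle_+\le C\int\big(\alpha|u|^{-b}|\tilde g|^2+\alpha^{-1}|u|^b|\tilde y|^2\big).$$

*Proof.* Put $n_j=4^j$ and choose $J$ with $1/\varepsilon\le n_J<4/\varepsilon$. Fix $t\le T$. Let $t_{-1}=t$, and for $0\le j\le J$ choose $t_j$ independently and uniformly among the integers in $(t-2n_j,t-n_j]$. Then $t_0=t-1$ and $t_{j-1}-t_j\ge n_j/2$.

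Set $Y_j=\mathbb E_{t_jt_{j-1}}y_r$ and $Y_{J+1}=0$. By (4), $\langle g_{t_{j-1}},Y_j\rangle\le\langle g_{t_j},Y_j\rangle$. Since $Y_0=y_t$, it follows that

$$\langle g_t,y_t\rangle\le\sum_{j=0}^J\langle g_{t_j},Y_j-Y_{j+1}\rangle. \tag{6}$$

Define

$$O_j^2=\frac1{n_j}\sum_{k=1}^{8n_j}|y_{t-k}-y_t|^2+\mathbf 1_{j=J}|y_t|^2,$$

$$S_{j,m}=\frac1{n_j}\sum_{k=0}^{m-1}g_{t-n_j-k},\qquad M_j^2=|S_{j,n_j}|^2+\frac1{n_j}\sum_{m=1}^{n_j}|S_{j,m}|^2.$$

Condition on all times except $t_j=s$, and write $\Delta(s)=Y_j-Y_{j+1}$. Each weight in these averages is at most $C/n_j$, so $|\Delta(s)|\le CO_j$. Replacing $s$ by $s-1$ changes each average by inserting or deleting the single term $y_s$. Hence

$$|\Delta(s)-\Delta(s-1)|\le Cn_j^{-1}(|y_s-y_t|+O_j),$$

and the squares of these increments sum to at most $CO_j^2/n_j$. Summation by parts and Cauchy–Schwarz bound the expectation of the $j$th term of (6) by $CO_jM_j$.

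Now regard $O_j$ and $M_j$ as sequences in $t$, computed from $\tilde y$ and $\tilde g$. On the circle, $|z|^{8n_J}\le C$, $|1-z|\le C|u|$, $n_j|u|\le n_j|1-z|+C$ and $n_J|u|\ge\frac12$. Parseval's identity therefore gives

$$\|O_j\|_2^2\le C\int\min(1,n_j|u|)^2|\tilde y|^2,\qquad \|M_j\|_2^2\le C\int\min\big(1,(n_j|u|)^{-1}\big)^2|\tilde g|^2.$$

Use $O_jM_j\le\alpha n_j^bM_j^2+\alpha^{-1}n_j^{-b}O_j^2$ and sum the geometric series in $j$. Their constants are uniform for $b\in[\frac12,1]$. ∎

*Proof of Theorem 4.1.* Take $w=1+c\sigma\varepsilon$ and $\eta_0=1$. Let $\tilde g,\tilde x$ be the truncations of $g,x$ to $[0,T]$, and put

$$\tilde y=\alpha zu^{-b}\tilde g-x_0,\qquad \mathcal N=\alpha\int|u|^{-b}|\tilde g|^2+\alpha^{-1}|x_0|^2,\qquad X=[\tilde g,\tilde x].$$

Write $a_t=\langle g_t,y_t\rangle$. Smooth convexity gives $\eta_ta_t+\frac12|g_t-g_{t-1}|^2\le f_{t-1}-f_t$. Sum this with weights $w^t$, using $f_T\ge\frac12|g_T|^2$ and $f_t\le\langle g_t,x_t\rangle$:

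$$\sum_{t\le T}w^t\eta_ta_t+\tfrac14\|(1-z)\tilde g\|_2^2\le(w-1)X. \tag{7}$$

By (3), $\operatorname{Re}(zu^{-b})\ge\sqrt w\,|u|^{-b}(\sigma-|\omega|)$. Consequently,

$$(1+\delta)\alpha\operatorname{Re}(zu^{-b})+\tfrac14|1-z|^2\ge\tfrac\sigma2\alpha|u|^{-b}.$$

This is immediate for $|\omega|\le\sigma/2$. Otherwise the negative contribution is at most $2\pi\alpha\le\sigma^2/(4\pi^2)\le\frac14|1-z|^2$.

Since $\eta_ta_t\ge(1+\delta)a_t-2\delta(a_t)_+$, Lemma 4.2 and (7) give

$$(\sigma/2-C\delta)\mathcal N\le(w-1)X+C\alpha^{-1}|x_0|^2. \tag{8}$$

Up to time $T$ we have $ux=-\eta\tilde y+\varepsilon z\tilde x$, where $\eta$ acts pointwise. By causality,

$$X\le2\|u^{-1}\tilde g\|_2(\|\tilde y\|_2+\varepsilon\|\tilde x\|_2).$$

From (3) and strong convexity,

$$\|u^{-1}\tilde g\|_2^2\le C\alpha^{-1}\varepsilon^{b-2}\mathcal N,\qquad \|\tilde y\|_2^2\le C\alpha\varepsilon^{-b}\mathcal N,\qquad \varepsilon^2\|\tilde x\|_2^2\le\alpha\varepsilon^{1-b}X.$$

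Thus $X\le C\mathcal N/\varepsilon+C\sqrt{X\mathcal N/\varepsilon}$, and so $X\le C\mathcal N/\varepsilon$. For small $c$, (8) now gives $\mathcal N\le C|x_0|^2/(\alpha\sigma)$. Use $\mu\|\tilde x\|_2^2\le X$ and let $T\to\infty$. Taking $\sigma=\delta/c$ gives the exponent $1/(2-\delta/c)$. ∎

### 4.2 Global gates of large range

**Theorem 4.3.** There are absolute constants $c,C$ with the following property. For every $\rho\ge1$ and $\kappa\ge1$, put $b=c/(2+\log\rho)^2$. For a suitable $\varepsilon$, a multiple of $u^{-b}$ has time constant at most $C\rho^C\kappa^{1/(1+b)}$ under global gates of range $\rho$. Its prefactor is polynomial in $\kappa$ and $\rho$.

The proof works in $\ell^p$ with $p$ of order $\log\rho$, where reweighting time by the gate costs only a constant. It shows that a corrected kinetic energy is almost decreasing. Such a quantity can have only a few large drops, which improves the regularity of $y$ from each time scale to a smaller one.

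*Proof.* Let $\Lambda$ be a large absolute constant. The constants $C$ in Steps 1–4 do not depend on it. Set

$$q=2+\log\rho,\quad p=2q,\quad a=\frac1{4q},\quad b=\frac1{\Lambda^6q^2},\quad \alpha=\frac{(bq)^2}\rho,\quad K=\lceil\Lambda^{2q}\rceil,\quad \ell=\lceil\rho\rceil+1,$$

$$n_0=\lceil(\alpha\mu)^{-1/(1+b)}\rceil,\quad n_1=Kn_0,\quad n_2=K\ell n_1,\quad \varepsilon=1/n_2,\quad w=1+\varepsilon/2.$$

Use $h=u^{-b}$ and gates in $[\alpha,\alpha\rho]$, with $\eta_t=\alpha$ for $t\le0$. Note that $\rho^{1/q}\le e$, and that shifts by at most $n_2$ steps change norms by bounded factors.

By causality, it suffices to prove a uniform bound for gates that eventually equal $\alpha$. For these gates, Lemma 3.1 with $\delta=0$ makes all the norms below finite. Define

$$\Omega(n)=\|(1-z^n)y\|_p,\qquad \Gamma(n)=n^b\big\|\,t\mapsto\langle g_t-g_{t-n},y_t\rangle\big\|_q .$$

Let $\mathcal N$ be the least number such that

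$$\|y\|_p\le\mathcal Nn_1^a,\qquad \Omega(n)\le\mathcal Nn^a,\qquad \Gamma(n)\le\mathcal N^2n^{2a}\qquad(1\le n\le n_2). \tag{9}$$

We claim that $\mathcal N\le|x_0|/(\alpha bq)$. Suppose otherwise. We will show that (9) also holds with $\mathcal N/2$.

**Step 1: the filter is nearly a scalar at each scale.** We prove that

$$\|(1-z^m)(N^bg-y)\|_p\le Cbq\,\mathcal N(Nm)^{a/2}\qquad(1\le m\le N\le n_2). \tag{10}$$

We have $g=u^by+d$, where $d=(1-z)g+u^bx_0/\alpha$. Cocoercivity gives $\|(1-z)g\|_p^2\le\alpha\rho\,\Gamma(1)$, and $u^b$ has operator norm at most $2$. Hence $\|d\|_p\le3bq\,\mathcal N$.

Decompose

$$u^b=\lambda_m+\sum_{k\le m}\nu_k(1-z^k)-\sum_{k>m}\nu_kz^k,\qquad \lambda_m=1-\sum_{k\le m}\nu_k.$$

At $\varepsilon=0$, $\lambda_m=\prod_{j\le m}(1-b/j)$. A positive $\varepsilon$ changes this by at most $2b\varepsilon m^{1-b}$. Thus $\lambda_m=m^{-b}(1+O(b))$.

Applied to $y$, the middle sum has norm at most $b\mathcal N\sum_{k\le m}k^{a-b-1}\le Cbq\,\mathcal Nm^{a-b}$.

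For the tail, write $(1-z^m)\sum_{k>m}\nu_kz^k=\sum_{k>m}c_kz^k$. The coefficients $c_k$ sum to zero. From (2) and $0\le\nu_j-\nu_{j+1}\le\nu_j(\varepsilon+2/j)$, we obtain $|c_k|w^{k/p}\le Cbm^{1-b}k^{-2}$. By (9), $\|(1-z^k)y\|_p\le2w^{k/p}\mathcal Nk^a$ for every $k\ge1$. The tail therefore contributes at most $Cb\mathcal Nm^{a-b}$.

Together, these bounds give

$$\|(1-z^m)(g-m^{-b}y)\|_p\le Cbq\,\mathcal Nm^{a-b}.$$

Multiply by $N^b$. Since $b\le a/2$, we have $(N/m)^b-1\le(2b/a)(N/m)^{a/2}$, and (10) follows.

**Step 2: an almost decreasing energy.** Fix $N\le n_2$ and a window $[\theta-N,\theta]$. Put

$$W=N^bg-y,\qquad E_t=\tfrac12|y_t-y_\theta|^2+N^b\langle g_t,y_\theta\rangle .$$

Expansion gives the identity

$$N^b\langle g_s-g_r,y_r\rangle=E_s-E_r-\tfrac12|y_s-y_r|^2+\langle W_s-W_r,y_r-y_\theta\rangle. \tag{11}$$

For $s<t$ in the window, (5) and (11) imply

$$\mathbb E_{st}E_r+\tfrac12\mathbb E_{st}|y_s-y_r|^2\le E_s+R_{st},\qquad R_{st}=\mathbb E_{st}\big(|W_s-W_r|\,|y_r-y_\theta|\big).$$

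Fix $t$, and write $A_s=\mathbb E_{st}E_r$ and $\pi_r=\eta_r/(\eta_r+\dots+\eta_t)$. Then $A_{t-1}=E_t$ and $A_r-A_{r-1}=\pi_r(A_r-E_r)\le\pi_rR_{rt}$. Summation gives

$$E_t+\tfrac12\mathbb E_{st}|y_s-y_r|^2\le E_s+\mathcal R_{st},\qquad \mathcal R_{st}=R_{st}+\sum_{s<r<t}\pi_rR_{rt}. \tag{12}$$

Now slide the window, keeping $\theta-s$ and $\theta-t$ fixed, and take norms in $\theta$. Each weight of $\mathbb E_{st}$ is at most $\rho/(t-s)$. Jensen's and Hölder's inequalities, together with (9) and (10), give

$$\|R_{st}\|_q\le Cbq\,\mathcal N^2N^{3a/2}(t-s)^{a/2}.$$

Put $H=(2/a)(\rho N)^{a/2}$. For $m=t-r$, let $S_m=(\eta_r+\dots+\eta_t)/\alpha\in[m,\rho N]$. Then

$$\sum_r\pi_rm^{a/2}\le\sum_m(S_m-S_{m-1})S_m^{a/2-1}\le H.$$

Also $\pi_r\le\rho/m$ and $\sum_{m\le N}m^{a/2-1}\le H$. By Hölder's inequality,

$$\Big(\sum_r\pi_rR_{rt}\Big)^q\le H^{q-1}\rho\sum_mm^{a/2-1}\big(m^{-a/2}R_{t-m,t}\big)^q.$$

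Summing over $\theta$ with weights $w^\theta$ yields

$$\|\mathcal R_{st}\|_q\le Cbq^2\mathcal N^2N^{2a}=C\Lambda^{-6}\mathcal N^2N^{2a}. \tag{13}$$

**Step 3: lags up to $n_1$.** Fix $n\le n_1$ and take $N=K\ell n$. Consider the times $t_i=\theta-N+i\ell n$ for $0\le i\le K$, and $t_i'=t_i+n$ for $0\le i<K$. Let $M$ be the largest $\mathcal R_{st}$ among pairs of these times. By (13),

$$\|M\|_q\le C(2K+1)^{2/q}\Lambda^{-6}\mathcal N^2N^{2a}\le C\Lambda^{-2}\mathcal N^2N^{2a}.$$

Let $F$ be the running minimum of $E$ along these times. By (12), $0\le E-F\le M$. The drops $\Delta_i=F_{t_i}-F_{t_{i+1}}$ are nonnegative, and their sum is at most $E_{\theta-N}-E_\theta+M$. By (9), that sum has $q$-norm at most $C\mathcal N^2N^{2a}$. Since $\sum\Delta_i^q\le(\sum\Delta_i)^q$ and $K^{-1/q}\le\Lambda^{-2}$, some fixed index $i$ satisfies

$$\|\Delta_i+M\|_q\le C\Lambda^{-2}\mathcal N^2N^{2a}.$$

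Any two of $E_{t_i},E_{t_i'},E_{t_{i+1}}$ differ by at most $\Delta_i+M$. Apply (12) to the pairs $(t_i,t_{i+1})$ and $(t_i',t_{i+1})$. Because $\ell-1\ge\rho$, the second interval carries at least half the gate mass of the first. Averaging the triangle inequality over the second interval gives

$$|y_{t_i}-y_{t_i'}|^2\le C(\Delta_i+M).$$

This bounds $\Omega(n)$. Identity (11) with $(s,r)=(t_i,t_i')$, together with (10), then bounds $\Gamma(n)$. As $(K\ell)^{2a}\le C\Lambda$, we conclude that

$$\Omega(n)^2+\Gamma(n)\le C\Lambda^{-2}\mathcal N^2N^{2a}\le C\Lambda^{-1}\mathcal N^2n^{2a}.$$

**Step 4: the remaining bounds.** Take $n=n_0$ and $\bar y_t=\mathbb E_{t-n,t}y_r$. Jensen's inequality gives $\|\bar y-y\|_p\le C\mathcal Nn^a$. Since $\alpha\mu n^{1+b}\ge1$, inequality (4) gives

$$|\bar y_t|^2\le n^b\langle g_{t-n}-g_t,\bar y_t\rangle.$$

By (9) and (10), $m^b\|(1-z^m)g\|_p\le C\mathcal Nm^a$ for $m\le n_2$. Splitting $\bar y=y+(\bar y-y)$ on the right therefore gives $\|\bar y\|_p\le C\mathcal Nn_0^a$. Hence

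$$\|y\|_p\le C\mathcal Nn_0^a\le C\Lambda^{-1/2}\mathcal Nn_1^a.$$

For $n_1\le m\le n_2$, we have $\Omega(m)\le C\|y\|_p$ and $\Gamma(m)\le C\mathcal Nm^a\|y\|_p$.

For large $\Lambda$, Steps 3 and 4 establish (9) with $\mathcal N/2$. This contradiction proves the claim.

Finally, $zg=u^b(y+x_0/\alpha)$ and $|x_t|\le\kappa|g_t|$ give

$$|x_t|\le C\kappa\,n_1^a(\alpha bq)^{-1}w^{-t/p}|x_0|.$$

The time constant is at most $4pn_2$, which has the stated size. ∎

### 4.3 Per-parameter gates

**Theorem 4.4.** For every fixed $\rho>1$, with $\delta=(\rho-1)/(\rho+1)$,

$$\lim_{\kappa\to\infty}\frac{\log\tau_{\rm par}(\kappa,\rho)}{\log\kappa}=\frac{\pi}{\pi+\arccos\delta}.$$

The upper bound follows from Lemma 3.1 by letting $b$ increase to $(\arccos\delta)/\pi$. The lower bound is proved in Appendix B. It places time-shifted copies of a scalar signal in different coordinates, each with its own shifted gate. A global gate cannot produce these independent shifts.

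### 4.4 Comparing the two kinds of gate

**Corollary 4.5.** As $\rho\downarrow1$,

$$\mathsf e_{\rm glob}(\rho)\to\tfrac12,\qquad \mathsf e_{\rm par}(\rho)\to\tfrac23.$$

As $\rho\to\infty$,

$$1-\mathsf e_{\rm glob}(\rho)\ge\frac c{\log^2\rho},\qquad 1-\mathsf e_{\rm par}(\rho)\sim\frac2{\pi\sqrt\rho}.$$

Hence $\mathsf e_{\rm glob}(\rho)<\mathsf e_{\rm par}(\rho)$ for all $\rho>1$ sufficiently close to one, and for all sufficiently large $\rho$. For large $\rho$, moreover, $\mathsf e_{\rm glob}(\rho)\le\mathsf e_{\rm par}(C\log^4\rho)$.

*Proof.* Combine the three theorems with $\arccos\delta=2\arctan\rho^{-1/2}$. The classical bound $\mathsf e_{\rm glob}\ge\frac12$ is recovered in Appendix B.1. ∎

## 5 Related Work

**Velocity regularization.** Itin (2026) studies period-two orbits of VRAdam's gate and other kinetic maps beyond the edge of stability. That work also compares global and per-block maps near such orbits on quadratics. We instead optimize the filter and ask for global rates under arbitrary gates.

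**Long memory and inexact methods.** Fractional filters are an established device. They appear in Bode's (1945) loop design, and Yarotsky (2025) uses them for partial acceleration under sampling noise on quadratics. Devolder et al. (2014) study the tradeoff between acceleration and oracle error. Vasin & Gasnikov (2026) prove a lower bound with exponent $\pi/(2(\pi-\arcsin\delta))$ for a class of gradient methods with relative gradient error $\delta$. Their perturbations may point in any direction, and their exponent tends to $1/2$ as $\delta\to0$. Theorem 4.4 concerns time-invariant filters and needs only diagonal rescalings of the update.

**Multipliers and harmonic analysis.** Lemma 3.1 uses the multipliers of Zames & Falb (1968), with exponential weights as in Lessard et al. (2016). Obtaining a multiplier by convex separation and shifted copies follows the ideas of Megretski & Treil (1993) and Kharitenko & Scherer (2022). An extra quadratic coordinate for starting from rest appears in Pasechnyuk-Vilensky & Takáč (2026). Appendix B.4 uses the duality of Helson & Szegő (1960) and Cotlar & Sadosky (1979), and B.5 is a gain–phase argument of Bode type. Theorem 4.3 is guided by the monotonicity of speed along convex gradient flows (Brézis, 1973).

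## 6 Discussion

**Limitations.** The results assume exact gradients, strong convexity and time-invariant linear filters. The fractional filters have infinite memory. The lower bound uses adversarial gates and unbounded dimension, and we do not claim that Adam generates those gates. The constants in the global-gate theorems are not optimized, so we establish no separation at a particular practical value of $\rho$.

**Summary and open questions.** At small and large gate ranges, tying all learning rates to one scalar strictly improves the best worst-case exponent. The exact value of $\mathsf e_{\rm glob}(\rho)$ remains unknown, as does strict separation at intermediate ranges.

## Appendix A. Proof of Lemma 3.1

Take $w=1+\varepsilon/2\le5/4$. Collect $x_0$ and any exceptional errors in a finitely supported source $\xi$, so that $(1-z)x=\xi-z(v+e)$ with $|e_t|\le\delta|v_t|$ at all times. Let $\tilde g,\tilde x,\tilde e$ be truncations to $[0,T]$, and put $\tilde v=\alpha u^{-b}\tilde g$. By causality,

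$$\alpha[\tilde g,u^{1-b}\tilde x]=\big[u^b\tilde v,\;u^{-b}\big(\xi-z(\tilde v+\tilde e)+\varepsilon z\tilde x\big)\big].$$

The symbol $\overline{u^b}u^{-b}$ has modulus one and argument at most $\pi b$ in absolute value. Also $\|\tilde e\|_2\le\delta\|\tilde v\|_2$. The right side is therefore at most

$$-\sqrt w\int(\sigma-|\omega|)|\tilde v|^2+\|\tilde v\|_2\big(\|\xi\|_2+\varepsilon\sqrt w\|\tilde x\|_2\big).$$

For the left side, put $q_t=x_t-g_t/2$ and $\phi_t=f_t-|g_t|^2/4\ge\mu|x_t|^2/4$. Since $f$ is convex and $2$-smooth, $\langle g_t,q_t-q_s\rangle\ge\phi_t-\phi_s$ for all integers $s,t$. By (2), this implies $\langle g_t,(u^{1-b}q)_t\rangle\ge(u^{1-b}\phi)_t$.

Sum over $t\le T$ with weights $w^t$. Using $u(w)\ge\varepsilon/2$, $\operatorname{Re}u^{1-b}\ge b|u|^{1-b}$ and (3), we obtain

$$\alpha[\tilde g,u^{1-b}\tilde x]\ge\frac\alpha2[\tilde g,u^{1-b}\tilde g]+\frac{\alpha\mu\varepsilon^{1-b}}8\|\tilde x\|_2^2\ge\int\frac{w\omega^2}{2\sigma}|\tilde v|^2+\frac{5\varepsilon^2}{2\sigma}\|\tilde x\|_2^2.$$

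Since $\sqrt w|\omega|\le\sigma/2+w\omega^2/(2\sigma)$, the two bounds and Young's inequality give

$$\frac\sigma2\|\tilde v\|_2^2+\frac{5\varepsilon^2}{2\sigma}\|\tilde x\|_2^2\le\frac\sigma2\|\tilde v\|_2^2+\frac1\sigma\Big(\|\xi\|_2^2+\frac54\varepsilon^2\|\tilde x\|_2^2\Big).$$

Hence $\varepsilon\|\tilde x\|_2\le\|\xi\|_2$. Let $T\to\infty$. ∎

## Appendix B. The lower bound in Theorem 4.4

Let $h$ have time constant $\tau$ for per-parameter gates in $[1-\delta,1+\delta]$, and let $\kappa$ be large. In this appendix $w=1$, $\|\cdot\|=\|\cdot\|_2$, and $c,C$ depend only on $\delta$.

### B.1 Ungated quadratics

For $\lambda\in[\mu,1]$, define

$$A_\lambda=1-z+\lambda zh,\qquad T_\lambda=\lambda zh/A_\lambda,\qquad A=A_\mu,\qquad B=A_1,\qquad R=B/A.$$

The ungated run on $\lambda x^2/2$ from $x_0=1$ has generating function $1/A_\lambda$. Thus $1/A_\lambda$ extends holomorphically to $|z|<e^{1/\tau}$, and $A_\lambda$ has no zeros in the closed unit disc.

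Every ratio $A_{\lambda'}/A_\lambda$ extends too, because it is an affine function of $(1-z)/A_\lambda$. These ratios have no zeros, since their reciprocals also extend. For $s\ge0$, the function $(R+s)/(1+s)$ is such a ratio. Hence $R$ omits $(-\infty,0]$ on $|z|<e^{1/\tau}$.

We have $R(0)=1$ and $R(1)=1/\mu$. Harnack's inequality for $\operatorname{Re}\sqrt R$ on $|z-1|<1/\tau$ gives

$$R\big(1-1/(2\tau)\big)\ge1/(9\mu). \tag{14}$$

On the unit disc it gives $R(r)\le((1+r)/(1-r))^2$. Together these imply $\tau\ge\sqrt\kappa/12$. Only constant gates were used, so this also bounds $\tau_{\rm glob}$.

### B.2 A multiplier exists

Call a pair of real sequences $(x,g)$ on $\mathbb Z$ a *pattern* if

$$x_{t+1}-x_t=-(1+d_t)(hg)_t\quad\text{for some }|d_t|\le\delta.$$

No objective function is assumed. Put $p=g-\mu x$ and $q=x-g$.

**Lemma B.1.** There is $Z=1-\sum_{k\ne0}m_kz^k$, with $m_k\ge0$ and $\sum m_k\le1$, such that $[p,Zq]\le0$ for every square-summable pattern. For bounded patterns, the time average of $p_t(Zq)_t$ is nonpositive whenever it exists.

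*Proof.* First consider square-summable patterns that vanish at all sufficiently negative times. Each defines a continuous function $k\mapsto[p,(1-z^k)q]$ on the compact space $\mathcal K=(\mathbb Z\setminus\{0\})\cup\{\infty\}$, with value $[p,q]$ at infinity. Finite sums of these functions form a convex cone. If the cone contains no strictly positive function, separation from the open cone of positive functions gives a probability measure $(m_k)$ on $\mathcal K$ with the required inequality.

Suppose instead that some sum is strictly positive. Stack its patterns into one vector-valued pattern, shifted to vanish for $t<0$. By continuity in $\ell^2$, there are $\gamma>0$ and $t_0$ such that

$$\sum_{i=0}^te^{-2\gamma i}\langle p_i,q_i-q_{i-k}\rangle>0\qquad(t\ge t_0,\ k\in\mathcal K),$$

where $q_{i-\infty}=0$.

Define $\mathbf x_t=(e^{\gamma j}x_{t-j})_{j\ge0}$, and define $\mathbf g_t,\mathbf p_t,\mathbf q_t$ likewise. Set all four to zero at $t=\infty$. Each vector has finite support, and the sequences satisfy the last two equations of (1) with diagonal gates. For $s\ne t$, the quantity $\langle\mathbf p_t,\mathbf q_t-\mathbf q_s\rangle$ is positive when $t_0\le t<\infty$. When $t<t_0$, it is bounded below uniformly in $s$.

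Let $\xi_t$ be the ungated run on $\lambda x^2/2$ from $\xi_0=1$. It is a polynomial of degree exactly $t$ in $\lambda$. Choose $\lambda\in(\mu,1)$ so that all $\xi_t$ are distinct and nonzero. They tend to $\xi_\infty=0$, so $\inf_{s\ne t}|\xi_s-\xi_t|>0$ for each finite $t$.

Append a coordinate with position $M\xi_t$ and gradient $\lambda M\xi_t$. Put $c_M=\frac12(\lambda-\mu)(1-\lambda)M^2$ and $\Phi_t=c_M\xi_t^2$. The new coordinate supplies slack $c_M(\xi_s-\xi_t)^2$. For large $M$, the enlarged vectors therefore satisfy

$$\Phi_s\ge\Phi_t+\langle\mathbf p_t,\mathbf q_s-\mathbf q_t\rangle\qquad(s,t\in\{0,1,\dots,\infty\}).$$

Fix a horizon $T$ and keep only the finitely many coordinates used by then. Let $\Phi(\mathbf q)$ be the maximum of $\Phi_t+\langle\mathbf p_t,\mathbf q-\mathbf q_t\rangle$ over $t\le T$ and $t=\infty$. Define

$$f(\mathbf x)=\frac\mu2|\mathbf x|^2+\frac1{1-\mu}\min_{\mathbf q}\Big(\Phi(\mathbf q)+\frac12|(1-\mu)\mathbf x-\mathbf q|^2\Big).$$

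The minimum is a Moreau envelope, so $f\in\mathcal F_\kappa$. Since $(1-\mu)\mathbf x_t=\mathbf p_t+\mathbf q_t$ and $\mathbf p_t\in\partial\Phi(\mathbf q_t)$, we have $\nabla f(\mathbf x_t)=\mathbf g_t$. Thus $\mathbf x_0,\dots,\mathbf x_T$ is a run of (1), and $|\mathbf x_0|$ does not depend on $T$. Also $[p,q]>0$ forces $x\ne0$, so $|\mathbf x_T|$ grows exponentially in $T$. This contradicts the assumed time constant.

For a general pattern, truncate $(x,g)$ to $[-N,N]$. This leaves a residual in the recursion. Since $h$ is summable, the residual has norm $o(1)$ in the square-summable case and $o(\sqrt N)$ in the bounded case. Cancel it by adding a pair $(x',\mu x')$, where $x'$ is a superposition of gated runs on $\mu x^2/2$, one started by each residual entry. Uniform exponential convergence bounds $\|x'\|$ by a multiple of the residual norm, independent of $N$. Apply the inequality already proved and let $N\to\infty$, dividing by $2N$ in the bounded case. ∎

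### B.3 Resonances are bounded

**Lemma B.2.** For $2\mu\le\lambda\le\frac12$, we have $|T_\lambda|\le M_0:=23/\delta$ on the unit circle.

*Proof.* Otherwise, by continuity, there is $z=e^{i\omega}$ with $\omega/\pi$ irrational such that $\zeta=-1/T_\lambda(z)$ has modulus below $\delta/23$. Since $|1-z|\le|1-z^5|+2|1-z^3|$, some $m\in\{3,5\}$ satisfies $|1-z^m|\ge|1-z|/3$.

Take $g_t=\operatorname{Re}(z^{-t}/h(z))$, so that $(hg)_t=\cos\omega t$. Both $|z^{-t}+z^{-3t}|$ and $|z^{-t}-z^{-5t}|$ are at most $4|\cos\omega t|$. Hence an admissible gate satisfies

$$(1+d_t)\cos\omega t=\operatorname{Re}\big((1+\zeta)z^{-t}\pm\zeta z^{-mt}\big),$$

with the plus sign for $m=3$ and the minus sign for $m=5$.

The mean-zero solution $x$ has two frequency components. The first equals $g/\lambda$ and has amplitude $|1+\zeta|/|1-z|$. The second has amplitude at most $3|\zeta|/|1-z|$. Lemma B.1 gives

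$$(\lambda-\mu)(1-\lambda)|1+\zeta|^2\operatorname{Re}Z(z)\le9\mu|\zeta|^2\operatorname{Re}Z(z^m).$$

Here $\operatorname{Re}Z(z)>0$ by irrationality. Also $\operatorname{Re}Z(z^m)\le25\operatorname{Re}Z(z)$, because $1-\cos m\phi\le m^2(1-\cos\phi)$. Thus $|1+\zeta|^2\le450|\zeta|^2$, which is false for $|\zeta|<1/23$. ∎

Now restrict to curvatures in $[2\mu/(1-\delta),\frac12]$, and replace $f$ by $2f$ and $h$ by $h/2$. This changes $\kappa$ by a constant factor and preserves $\tau$. After renaming the parameters, $T_\lambda$ is causal and bounded by $M_0$ for all $\lambda\in[(1-\delta)\mu,1]$. From here on, $A,B,R$ and $Z$ refer to this rescaled problem.

### B.4 The modulus and phase of the multiplier

Let $Y$ be the positive multiple of $Z/(A\bar B)$ with $\max|Y|=1$. Put

$$K=T_1-T_\mu,\qquad \mathcal E=|1-T_1|+|T_\mu|,$$

so that $|1-K|\le\mathcal E\le C$.

Let $d$ act by pointwise multiplication, with $|d_t|\le\delta$, and suppose that $I+T_\mu d$ is invertible on $\ell^2$. For real $n\in\ell^2$, set

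$$v=(I+T_\mu d)^{-1}Kn,\qquad x=z\Big(\frac nB-\frac{n+dv}A\Big),\qquad g=z\Big(\frac nB-\mu\frac{n+dv}A\Big).$$

Then $hg=v$ and $(1-z)x=-z(v+dv)$, so $(x,g)$ is a pattern. It has $p=(1-\mu)zn/B$ and $q=-(1-\mu)z(n+dv)/A$. Lemma B.1 shows that

$$\mathcal A_d+\mathcal A_d^*\succeq0,\qquad \mathcal A_d=Y\big(I+d(I+T_\mu d)^{-1}K\big). \tag{15}$$

This extends to complex sequences. Taking $d=0$ gives $\operatorname{Re}Y\ge0$.

**The modulus.** Take $d_t=c_0\cos\Omega t$ with $c_0=1/(8M_0)$. Then $\|\mathcal A_d\|\le C$ and $\|\mathcal A_d^*n\|\le C\|Yn\|$. For a unit vector $n$, positivity in (15) implies

$$\|(\mathcal A_d+\mathcal A_d^*)n\|^2\le C\,[n,(\mathcal A_d+\mathcal A_d^*)n]\le C\|Yn\|.$$

Hence $\|\mathcal A_dn-Yn\|\le C\|Yn\|^{1/2}$. A Neumann series gives $\|d(I+T_\mu d)^{-1}-d\|\le c_0/7$.

Let the spectrum of $n$ concentrate at a frequency $\omega$, and choose $\Omega$ so that $|Y|=1$ at frequency $\omega+\Omega$. In the limit, $c_0(\frac12-\frac17)|K|\le C|Y|^{1/2}$ at $\omega$. Thus

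$$|Y|\ge c|K|^2\quad\text{on the circle.} \tag{16}$$

**The phase.** Take $d_t=\delta$ for $t\ge0$ and $d_t=-\delta$ for $t<0$. Split $n=n_++n_-$ accordingly. The operator $I+T_\mu d$ is block triangular for this splitting. Its diagonal blocks are inverted by the corresponding blocks of the causal operators

$$(1\pm\delta T_\mu)^{-1}=1\mp\frac\delta{1\pm\delta}T_{(1\pm\delta)\mu}.$$

Its inverse therefore has norm at most $C$, and $\|v-n\|\le C(\|\mathcal En_+\|+\|\mathcal En_-\|)$.

For $0<\epsilon<1$, put

$$W=\epsilon+C\mathcal E^2/\epsilon,\qquad V=\operatorname{Re}Y+W,\qquad G=\operatorname{Re}Y+i\delta\operatorname{Im}Y.$$

With $C$ large enough, (15) and Young's inequality give

$$\int V\big((1+\delta)|n_+|^2+(1-\delta)|n_-|^2\big)+2\operatorname{Re}\int Gn_+\bar n_-\ge0.$$

Every $J$ in the Hardy space $zH^1$ factors as $n_+\bar n_-$ with $|n_\pm|^2=|J|$. Rescaling and rotating the factors gives

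$$\Big|\int GJ\Big|\le\sqrt{1-\delta^2}\int V|J|.$$

The annihilator of $zH^1$ is $H^\infty$. By Hahn–Banach, there is $F_0\in H^\infty$ with $|G-F_0|\le\sqrt{1-\delta^2}\,V$ almost everywhere. By symmetrization, we may take its coefficients real.

Let $E\in H^2$ have real coefficients and boundary real part $2W$. Put $F=F_0+E$. Then $\operatorname{Re}F\ge\epsilon$ in the disc, $F(r)\le C/\epsilon$ for $0\le r<1$, and

$$|G-F|\le\sqrt{1-\delta^2}\operatorname{Re}Y+2|E|. \tag{17}$$

Write $\psi_*=\arccos\delta$. For $|\psi|\le\pi/2$ and $\phi\in\mathbb C$, we claim that

$$|\cos\psi+i\delta\sin\psi-\phi|\le\sin\psi_*\cos\psi\quad\Longrightarrow\quad\psi\le\psi_*+\delta\arg\phi. \tag{18}$$

If $|\psi|<\pi/2$, the hypothesis forces $\chi=\arg\phi\in(-\pi/2,\pi/2)$. Multiplying by $e^{-i\chi}$ and taking imaginary parts gives

$$\psi\le\arctan\frac{\sin\chi+\sin\psi_*}{\delta\cos\chi}.$$

The right side equals $\psi_*$ at $\chi=0$ and has the decreasing derivative $\delta/(1+\sin\psi_*\sin\chi)$. It therefore lies below its tangent $\psi_*+\delta\chi$. If $\psi=\pm\pi/2$, then $\phi=\pm i\delta$, and (18) follows by continuity along the centers of the discs.

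The pairs $(\psi,\phi)$ satisfying the hypothesis of (18) form a compact set on which $\phi$ avoids $(-\infty,0]$. Given $\theta>0$, a sufficiently small increase of the radius therefore costs at most $\theta$ in the conclusion.

Apply this with $\psi=\arg Y$ and $\phi=F/|Y|$. By (16) and (17), it applies wherever $\mathcal E$ and $|E|$ are small enough in terms of $\theta$ and $\delta$. Both arguments are bounded by $\pi/2$ in absolute value elsewhere. Hence, almost everywhere,

$$\arg Y\le\psi_*+\delta\arg F+\theta+C_\theta(\mathcal E^2+|E|^2), \tag{19}$$

where $C_\theta$ depends only on $\theta$ and $\delta$.

### B.5 Integration over time scales

Write $P_r+iQ_r=(1+rz)/(1-rz)$ for the Poisson and conjugate kernels. Directly from the definitions,

$$1-T_1=\frac{1/R-\mu}{1-\mu},\qquad T_\mu=\frac{\mu(R-1)}{1-\mu}.$$

Since $\mathcal E\le C$, these identities imply $\mathcal E^2\le C(|R|^{-1/4}+|\mu R|^{1/4})$. Also $|R|^{\pm1/4}\le\sqrt2\operatorname{Re}R^{\pm1/4}$, because $|\arg R|<\pi$. Therefore

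$$\int P_r\mathcal E^2\le C\big(R(r)^{-1/4}+(\mu R(r))^{1/4}\big).$$

Because $E(r)$ is real, $\int P_r\operatorname{Re}(E^2)\ge0$. It follows that

$$\int P_r|E|^2\le8\int P_rW^2\le C\epsilon^2+C\epsilon^{-2}\int P_r\mathcal E^2.$$

Given $\theta$, first choose $\epsilon$ small and then $N\ge9$ large, both independently of $h$ and $\kappa$. Whenever $N\le R(r)\le1/(N\mu)$, we then have

$$C_\theta\int P_r(\mathcal E^2+|E|^2)\le\theta,\qquad |K(r)|\ge\tfrac12. \tag{20}$$

Assume $N^2\mu<1$. Let $r_2$ be the first point of $[0,1]$ where $R=1/(N\mu)$, and let $r_1$ be the last earlier point where $R=N$. Then (20) holds throughout $[r_1,r_2]$.

With principal branches for $\log Z$ and $\log Y$, and holomorphic branches vanishing at zero for $\log A$ and $\log B$,

$$\log Z=\log Y+\log A+\overline{\log B}+\text{a real constant}.$$

There is no branch correction, because $|\arg Z|,|\arg Y|\le\pi/2$ and $|\arg R|<\pi$. All terms are integrable by (16), since $K$ is a nonzero function in $H^\infty$.

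Every Fourier coefficient of $\log Z$ is nonpositive. To see this, expand $\log(1-\gamma(1-Z))$ for $\gamma<1$ and let $\gamma\uparrow1$. Dominated convergence applies because $|1-\gamma(1-Z)|\ge|Z|/2$.

Consequently, $\int\frac{rz}{1-rz}\log Z$ is nonincreasing in $r$. Integration against this kernel sends $\log A$ and constants to zero, and sends $\overline{\log B}$ to $\log B(r)$. Thus

$$\log\frac{B(r_2)}{B(r_1)}\le\frac12\int(P_{r_1}-P_{r_2})\log|Y|+\frac12\int(Q_{r_2}-Q_{r_1})\arg Y. \tag{21}$$

The first term is at most $C$. This follows from $|Y|\le1$, from (16) and (20), and from $\int P_{r_2}\log|K|\ge\log|K(r_2)|$.

For the second term, put $s=\log\frac{1+r}{1-r}$. The function $\partial_sQ_r$ is odd in $\omega$ and nonnegative on $(0,\pi)$. Direct computation gives

$$\partial_sQ_r=P_r\frac{(1-r^2)\sin\omega}{|1-rz|^2},\qquad |\partial_sQ_r|\le P_r,\qquad \int|\partial_sQ_r|=\frac2\pi.$$

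Also $\int Q_r\arg F=\log F(r)-\log F(0)$, which is bounded in terms of $\epsilon$ and $\delta$. Apply (19) on $(0,\pi)$, and use symmetry and (20). Then (21) gives

$$\log\frac{B(r_2)}{B(r_1)}\le\Big(\frac{\psi_*}\pi+\theta\Big)(s_2-s_1)+O_{\delta,\theta}(1).$$

On $[r_1,r_2]$, the identity $A-\mu B=(1-\mu)(1-z)$ shows that

$$B(r)=\frac{(1-\mu)(1-r)R(r)}{1-\mu R(r)}\asymp e^{-s}R(r).$$

Since $R(r_2)/R(r_1)=\kappa/N^2$ and $s_1\ge0$, we obtain

$$\log\kappa\le\Big(1+\frac{\psi_*}\pi+\theta\Big)s_2+O_{\delta,\theta}(1).$$

Finally, (14) gives $r_2\le1-1/(2\tau)$, so $e^{s_2}\le4\tau$. Therefore

$$\tau\ge c_{\delta,\theta}\,\kappa^{1/(1+\psi_*/\pi+\theta)},$$

with a constant independent of the filter. As $\theta>0$ is arbitrary, this proves the lower bound in Theorem 4.4. ∎
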